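\documentclass[preprint,authoryear,11pt]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{asu}{\sc Assumption}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{lemma}{\sc Lemma}
\newdefinition{rmk}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\begin{document}
\begin{frontmatter}
\title{Optimal Large Deviations for Estimating the Laplace Transform of Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We determine the smallest error probability, on the exponential scale, with which the Laplace transform of volatility can be estimated from $n$ high frequency prices. The best tolerance achievable with error probability $e^{-nr+o(n)}$ is $(e^{-x_-}-e^{-x_+})/2$, where $x_-<x_+$ solve $x-1-\log x=2r$. An explicit model-free estimator achieves it under leverage, rough volatility and jumps of infinite variation. No estimator does better, even in a completely known Heston or rough Bergomi model. The realized Laplace transform attains less than two thirds of the optimal exponent. We also prove that the conditional law of the volatility occupation measure given the prices satisfies a large deviation principle whose rate function is an optimal transport cost. We obtain the Bahadur bound for consistent estimators, the smallest confidence sets, and the optimal exponent for every continuous integrated functional of volatility.
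\end{abstract}
\end{frontmatter}

\section{Introduction}
Let a log-price evolve according to
\begin{equation}\label{model}
\dd X_t=a_t\,\dd t+\sigma_t\,\dd W_t+\dd J_t,\qquad 0\le t\le 1,
\end{equation}
where $W$ is a Brownian motion and $J$ collects the jumps, and suppose that $X$ is recorded at the times $t_i=i/n$. The spot variance $c_t=\sigma_t^2$ is not observed. Its occupation measure is determined by the Laplace transform
$$F(u)=\int_0^1e^{-uc_t}\,\dd t,\qquad u>0.$$
\citet{TT} estimate $F(u)$ by the empirical realized Laplace transform of volatility (ERLTV),
$$V_n(u)=\frac1n\sum_{i=1}^n\cos(\sqrt{2nu}\,\Delta_i^nX),\qquad \Delta_i^nX=X_{t_i}-X_{t_{i-1}}.$$

A central limit theorem does not describe errors of a fixed size. For this reason \citet{FHL} proved large and moderate deviation principles for $V_n$. They condition on a volatility that is independent of $W$, and take jumps of finite variation. Their paper continues a line of work that begins with \citet{DGW} on realized variance. \citet{KO} treat random volatility, chiefly by conditioning on its path. \citet{M} and \citet{DJ} study threshold estimators, and \citet{DGS} study realized covariance.

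These results are motivated by tests and confidence intervals with small error probabilities, but each concerns a prescribed statistic. They do not say how small the error probability can be made, or by which procedure. On the scale of the central limit theorem, efficiency is well understood; see \citet{JR}, \citet{CDG} and \citet{RSW}. We know of no counterpart on the scale of large deviations.

This paper provides one. For $r>0$ let $x_-<1<x_+$ be the roots of $x-1-\log x=2r$. We prove that
\begin{equation}\label{headline}
\lim_{n\to\infty}\frac1n\log\inf_{T_n}\PP\Big(|T_n-F(u)|>\frac{e^{-x_-}-e^{-x_+}}2\Big)=-r,
\end{equation}
where the infimum runs over all functions of the observations. The probability is unconditional and is computed in one fixed stochastic volatility model, which the statistician may know completely. The answer does not depend on $u$, the leverage, the roughness of volatility or the jumps. It is attained by an explicit estimator that uses no knowledge of the model. The ERLTV attains less than two thirds of this exponent, for every $r$.

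We also describe all the information that prices carry about the occupation measure on this scale. Almost surely, its conditional law given the data satisfies a large deviation principle (LDP), and the rate function is a transport cost from the true occupation measure. Consequently the smallest confidence sets with exponentially small miscoverage are transport balls.

Several ideas are taken from elsewhere. The criteria go back to \citet{C} and \citet{B}. Minimax large deviation theory is developed by \citet{K} and \citet{PS}. Matching a two-point bound with an additive estimator through convex duality is in the spirit of \citet{JN}. For independent samples, \citet{GO} prove an LDP for posterior laws, and \citet{VEK} prove the optimality of relative entropy balls. \citet{L} obtains transport costs as rate functions of doubly indexed particle systems. The block statistic that we use is that of \citet{LTT} and \citet{JR}, with much shorter blocks.

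The main obstacle is leverage. The target is then a functional of a Brownian motion that also drives the price. Given the volatility path, the returns are no longer centred Gaussian variables with variance $\int c_t\,\dd t$, so the path cannot be treated as an ordinary parameter. Lemma \ref{key} overcomes this by a pointwise lower bound on the joint density of all $n$ returns.

Section 2 gives the assumptions. Section 3 treats the estimation of $F(u)$, Section 4 the occupation measure, and Section 5 general functionals. Section 6 contains the proofs.

\section{Setup}
We work on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\PP)$. In \eqref{model}, $W$ is an $\{\mathcal F_t\}$-Brownian motion, $a$ is progressively measurable, and $\sigma\ge0$ is adapted and c\`adl\`ag. We regard $[0,\infty]$ as a compact space and fix a closed interval $K\subset[0,\infty]$ that contains all values of $c$. The open interval $K^\circ$ with the same end points is assumed nonempty. The main case is $K=[0,\infty]$.

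Write $\osc_I Y=\sup_IY-\inf_IY$. We call a process $Y$ \emph{slowly moving} if for every $\delta>0$ there is $\alpha>0$ such that, for all small $\tau>0$,
\begin{equation}\label{slow}
\PP\Big(\#\{j\le1/\tau:\ \osc_{[(j-1)\tau,j\tau]}Y>\delta\}\ge\delta/\tau\Big)\le\tau^{\alpha/\tau}.
\end{equation}
This property is preserved by sums and by uniformly continuous maps. It holds for adapted $Y$ whenever $\PP(\osc_{[t,t+\tau]}Y>\delta\mid\mathcal F_t)\le C_\delta\tau$, since the probability in \eqref{slow} is then at most $2^{1/\tau}(C_\delta\tau)^{\delta/\tau}$. In particular, it holds for It\^o semimartingales with bounded spot characteristics, including all L\'evy processes.

All upper bounds on error probabilities use only the following assumption. It allows any dependence between $\sigma$, $W$ and $J$.

\begin{asu}\label{A1}
There are constants $C<\infty$, $\kappa\in\mathbb R$ and $p\in[1,2)$ such that:
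\begin{itemize}
\item[(i)] $|a_t-\kappa c_t|\le C(1+\sigma_t)$;
\item[(ii)] $J$ is the compensated sum of its jumps of size at most one plus the sum of its larger jumps, and its jump compensator $\dd t\,\Lambda_t(\dd x)$ satisfies $\int(|x|^p\wedge1)\Lambda_t(\dd x)\le C$;
\item[(iii)] $\log(1+c)$ is slowly moving.
\end{itemize}
\end{asu}

For lower bounds, the volatility must be random and must not be determined by the price. A \emph{step function} is a right-continuous, piecewise constant map $[0,1]\to(0,\infty)$ with finitely many pieces. It is \emph{admissible} if its values lie in $K^\circ$. For $\beta\in(0,1/2)$, let $\mathbb B$ be the closure, in the $\beta$-H\"older norm, of the smooth paths on $[0,1]$ that start at zero.

\begin{asu}\label{A2}
We have $W=\rho\cdot B+\bar\rho W'$, where $(B,W')$ is a standard $\{\mathcal F_t\}$-Brownian motion, $B$ has any finite dimension, $|\rho|<1$ and $\bar\rho=(1-|\rho|^2)^{1/2}$. There are $\beta\in(0,1/2)$ and a random element $\zeta$ of a Polish space, independent of $(B,W')$, such that:
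\begin{itemize}
\item[(i)] $X_0$ and $J$ are functions of $\zeta$. The processes $a$ and $\sigma$ are progressively measurable for the filtration generated by $\zeta$ and $B$, and $\inf_tc_t>0$ almost surely.
\item[(ii)] For almost every $z$ and every admissible $\gamma$, there is $M<\infty$ with the following property. For each $\delta>0$ there is a nonempty open set $O\subset\mathbb B$ such that, given $\zeta=z$, almost surely on $\{B\in O\}$,
\begin{equation}\label{steer}
M^{-1}\le c_t\le M\ \text{ for all }t,\qquad\int_0^1|c_t-\gamma(t)|\,\dd t\le\delta.
\end{equation}
\end{itemize}
\end{asu}

Condition (ii) says that $B$ can steer the volatility through its range.

\begin{proposition}\label{examples}
Let $B$ be one-dimensional and $|\rho|<1$. Let $\zeta=(J,Y)$ be a two-dimensional L\'evy process independent of $(B,W')$, with $J$ as in Assumption \ref{A1}(ii). Let $X_0$ be constant and $a_t$ a polynomial of degree at most two in $\sigma_t$. Then Assumptions \ref{A1} and \ref{A2} hold in the following cases.
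\begin{itemize}
\item[1).] $\dd c_t=(b_0-b_1c_t)\dd t+\vartheta\sqrt{c_t}\,\dd B_t$ with $c_0>0$ and $2b_0\ge\vartheta^2>0$. Here $K=[0,\infty]$.
\item[2).] $c_t=\Psi\big(y_0(t)+Y_t+\int_0^tG(t-s)\dd B_s\big)$, where $y_0$ is continuous, $G(t)=\vartheta t^{H-1/2}e^{-\lambda t}$ with $\vartheta>0$, $\lambda\ge0$, $0<H<1$, and $\Psi:\mathbb R\to K^\circ$ is an increasing bijection with $\log(1+\Psi)$ uniformly continuous.
\end{itemize}
\end{proposition}

Case 1) contains the Heston and Bates models. Case 2) with $\Psi=\exp$ contains the exponential Ornstein--Uhlenbeck and rough Bergomi models, possibly with simultaneous jumps in price and volatility.

Fix integers $k=k_n$ with
\begin{equation}\label{blocks}
k_n\to\infty,\qquad k_n/\log n\to0,
\end{equation}
and put $N=\lfloor n/k\rfloor$ and $\xi_i=\sqrt n\,\Delta_i^nX$. The block variances, their empirical measure and the occupation measure are
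$$\hat c_j=\frac1k\sum_{i=(j-1)k+1}^{jk}\xi_i^2,\qquad\hat\mu_n=\frac1N\sum_{j=1}^N\delta_{\hat c_j},\qquad\mu=\int_0^1\delta_{c_t}\,\dd t.$$
We write $\mu_\gamma$ for the occupation measure of a step function $\gamma$, and $m(g)=\int g\,\dd m$. An \emph{estimator} is any measurable function of $(X_{t_0},\dots,X_{t_n})$. It may depend on the model. Finally, let
$$D(x)=\tfrac12(x-1-\log x),\qquad D(v,c)=D(v/c),$$
so that $D(v,c)$ is the relative entropy of $\mathcal N(0,v)$ with respect to $\mathcal N(0,c)$. LDPs are understood as in \citet{DZ}, always with the normalization $n^{-1}\log$.

\section{Optimal large deviations for estimators of $F(u)$}
In this section $K=[0,\infty]$ and $\mathcal U$ is a compact subset of $(0,\infty)$. For $r>0$ let $x_-<1<x_+$ solve $D(x)=r$, and put
$$\eps(r)=\frac{e^{-x_-}-e^{-x_+}}2,\qquad\lambda_\pm=\frac{2e^{-1-2r}}{|x_\pm-1|}.$$
The map $r\mapsto\eps(r)$ is an increasing bijection from $(0,\infty)$ to $(0,1/2)$. Tolerances of $1/2$ or more are trivial, since $0\le F(u)\le1$. Define
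$$h_r(v)=\sup_{y>0}\big\{e^{-v/y}-\lambda_+(D(y)-r)\big\}-\eps(r),\qquad\widehat F_n(u)=\frac1N\sum_{j=1}^Nh_r(u\hat c_j).$$
The following theorem proves \eqref{headline}.

\begin{theorem}\label{main}
Let $r>0$.
\begin{itemize}
\item[1).] Under Assumption \ref{A1},
$$\limsup_{n\to\infty}\frac1n\log\PP\Big(\sup_{u\in\mathcal U}|\widehat F_n(u)-F(u)|\ge\eps(r)\Big)\le-r.$$
\item[2).] Under Assumptions \ref{A1} and \ref{A2}, for every $u>0$ and all estimators $T_n$,
$$\liminf_{n\to\infty}\frac1n\log\PP\big(|T_n-F(u)|>\eps(r)\big)\ge-r.$$
\end{itemize}
\end{theorem}

The estimator $\widehat F_n$ is tuned to the tolerance and is not consistent. The next theorem shows that this cannot be avoided, and finds the best consistent estimator. Put
$$\tilde\eps(r)=(1-x_-)\,x_-^{\,x_-/(1-x_-)},\qquad\widetilde F_n(u)=\frac1N\sum_{j=1}^Ne^{-u\hat c_j}.$$

\begin{theorem}\label{bahadur}
For every $r>0$ we have $\tilde\eps(r)>\eps(r)$, and the following hold.
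\begin{itemize}
\item[1).] Under Assumption \ref{A1},
$$\limsup_{n\to\infty}\frac1n\log\PP\Big(\sup_{u\in\mathcal U}|\widetilde F_n(u)-F(u)|\ge\tilde\eps(r)\Big)\le-r.$$
\item[2).] Under Assumptions \ref{A1} and \ref{A2}, if the estimators $T_n$ converge to $F(u)$ in probability, then
$$\liminf_{n\to\infty}\frac1n\log\PP\big(|T_n-F(u)|>\tilde\eps(r)\big)\ge-r.$$
\end{itemize}
\end{theorem}

To compare these bounds with the ERLTV, let
$$\psi(b)=\frac1{2\pi}\int_0^{2\pi}(1+b\cos\theta)\log(1+b\cos\theta)\,\dd\theta,\qquad0\le b\le1.$$

\begin{proposition}\label{erltv}
Under Assumptions \ref{A1} and \ref{A2}, for $u>0$ and $0<\eps<1/2$,
$$\liminf_{n\to\infty}\frac1n\log\PP\big(|V_n(u)-F(u)|>\eps\big)\ge-\psi(2\eps).$$
Moreover, $\psi(2\eps(r))<2r/3$ for all $r>0$. As $r\to0$, both $\psi(2\eps(r))/r$ and $\psi(2\tilde\eps(r))/r$ tend to $4/e^2$.
\end{proposition}

At tolerance $0.1$, for example, the best exponent is about $0.0189$. The best exponent of a consistent estimator is about $0.0170$, and that of the ERLTV is at most $0.0101$.

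\begin{rmk}
The upper bounds depend on the model only through the constants in Assumption \ref{A1} and \eqref{slow}. Hence the exponent in Theorem \ref{main} is also the minimax exponent over any class with common constants that contains one model satisfying Assumption \ref{A2}.
\end{rmk}

\begin{rmk}
The condition $|\rho|<1$ cannot be dropped. Take $\sigma=e^B$, $a=\sigma/2$, $J=0$ and $X_0=1$. Then \eqref{headline} holds for every $|\rho|<1$. For $\rho=1$ we have $\sigma=X$, and by Lemma \ref{approx} a Riemann sum estimates $F(u)$ with infinite exponent.

The short blocks in \eqref{blocks} are also needed. Suppose that $J$ is a Poisson process independent of $(\sigma,W)$ and that $\log n\ll k_n\ll n$. With probability $e^{-o(n)}$ every block then contains a jump, and $\hat\mu_n$ is close to $\delta_\infty$.
\end{rmk}

\section{Large deviations of the occupation measure}
Let $\mathcal P$ and $\mathcal P_K$ be the compact spaces of probability measures on $[0,\infty]$ and on $K$, with the weak topology. Extend $D$ to $[0,\infty]^2$ by setting $D(0,0)=D(\infty,\infty)=0$, and $D=\infty$ on the rest of the boundary. This extension is lower semicontinuous. For $\nu\in\mathcal P$, $m\in\mathcal P_K$ and $U\subset\mathcal P_K$, define
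$$\T(\nu,m)=\min_\pi\int D(v,c)\,\pi(\dd v,\dd c),\qquad\T(\nu,U)=\inf_{m\in U}\T(\nu,m),$$
where $\pi$ runs over the couplings of $\nu$ and $m$. By compactness, the minimum is attained and $\T$ is jointly lower semicontinuous. It is convex and vanishes exactly when $\nu=m$.

Let $\Pi_n$ be the conditional law of $\mu$ given $(X_{t_0},\dots,X_{t_n})$. For $V\subset\mathcal P$ and $U_1,\dots,U_q\subset\mathcal P_K$, put
\begin{equation}\label{risk}
\mathcal R_n=\EE\Big[1_{\{\hat\mu_n\in V\}}\min_{l\le q}\Pi_n(U_l)\Big],\qquad I=\inf_{\nu\in V}\max_{l\le q}\T(\nu,U_l).
\end{equation}

\begin{theorem}\label{joint}
Under Assumption \ref{A1}, $\limsup n^{-1}\log\mathcal R_n\le-I$ when all the sets are closed. Under Assumptions \ref{A1} and \ref{A2}, $\liminf n^{-1}\log\mathcal R_n\ge-I$ when all the sets are open. In particular, under both assumptions, $(\hat\mu_n,\mu)$ satisfies the LDP on $\mathcal P\times\mathcal P_K$ with good rate function $\T$.
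\end{theorem}

If $q=2$, $V=\mathcal P$ and $U_1,U_2$ are disjoint, then $\mathcal R_n$ is the smallest probability of a wrong decision between $\mu\in U_1$ and $\mu\in U_2$. The theorem thus gives the Chernoff exponent for testing hypotheses about the occupation measure.

The exponents so far are governed by the least favourable level of volatility. The next result concerns the path that actually occurs.

\begin{theorem}\label{posterior}
Under Assumptions \ref{A1} and \ref{A2}, with probability one, $\Pi_n$ satisfies the LDP on $\mathcal P_K$ with good rate function $\T(\mu,\cdot)$.
\end{theorem}

We metrize $[0,\infty]$ by
$$d(x,y)=\Big|\frac1{1+\sqrt x}-\frac1{1+\sqrt y}\Big|,$$
and also write $d$ for the associated Wasserstein distance of order one on $\mathcal P$. For $r,\delta>0$ define
$$\mathcal B_r(\nu)=\{m:\T(\nu,m)\le r\},\qquad C_n^\delta=\bigcup_{d(\nu,\hat\mu_n)\le\delta}\{m:d(m,\mathcal B_r(\nu))\le\delta\}.$$

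\begin{corollary}\label{conf}
Let $r>0$.
\begin{itemize}
\item[1).] Under Assumption \ref{A1}, $\limsup n^{-1}\log\PP(\mu\notin C_n^\delta)\le-r$ for each $\delta>0$. Almost surely, $C_n^\delta$ converges to $\mathcal B_r(\mu)$ in the Hausdorff distance as $n\to\infty$ and then $\delta\to0$.
\item[2).] Let Assumptions \ref{A1} and \ref{A2} hold. Let $C_n\subset\mathcal P_K$ be any sets depending measurably on the observations, with $\limsup n^{-1}\log\PP(\mu\notin C_n)\le-r$. Then $\sup_{m\in\mathcal B_r(\mu)}d(m,C_n)\to0$ almost surely.
\end{itemize}
\end{corollary}

\section{Extension: general volatility functionals}
We now allow any $K$ and estimate $\mu(g)=\int_0^1g(c_t)\dd t$ for a continuous $g:K\to\mathbb R$. Define
\begin{equation}\label{dual}
\eps_g(r)=\frac12\min_{\lambda_+,\lambda_-\ge0}\ \sup_{v>0,\ c,c'\in K^\circ}\Big\{g(c)-g(c')-\lambda_+\big(D(v,c)-r\big)-\lambda_-\big(D(v,c')-r\big)\Big\}.
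\end{equation}
The proof below shows that the minimum exists and that $\eps_g$ takes every value in $(0,\frac12\osc_Kg)$. For a minimizer $(\lambda_+,\lambda_-)$, put
$$h(v)=\max\Big\{\sup_{c\in K^\circ}\big[g(c)-\lambda_+(D(v,c)-r)\big]-\eps_g(r),\ \ \min_Kg-\lambda_-r+\eps_g(r)\Big\}.$$

\begin{theorem}\label{general}
Let $r>0$ satisfy $2\eps_g(r)<\osc_Kg$.
\begin{itemize}
\item[1).] The function $h$ extends continuously to $[0,\infty]$. Under Assumption \ref{A1},
$$\limsup_{n\to\infty}\frac1n\log\PP\big(|\hat\mu_n(h)-\mu(g)|\ge\eps_g(r)\big)\le-r.$$
\item[2).] Under Assumptions \ref{A1} and \ref{A2}, all estimators $T_n$ satisfy
$$\liminf_{n\to\infty}\frac1n\log\PP\big(|T_n-\mu(g)|>\eps_g(r)\big)\ge-r.$$
\item[3).] Suppose that $g$ is monotone and that $\omega_g(\ell)=\sup\{|g(c)-g(c')|:c,c'\in K^\circ,\ |\log(c/c')|\le\ell\}$ is concave. Then $\eps_g(r)=\frac12\omega_g(\log(x_+/x_-))$.
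\end{itemize}
\end{theorem}

\begin{rmk}
Let $K=[0,\bar c]$ with $\bar c<\infty$, and let $s>0$. By 3), the best tolerance for $\int_0^1c_t^s\,\dd t$ is $\frac12\bar c^{\,s}(1-(x_-/x_+)^s)$. The cases $s=1$ and $s=2$ are integrated volatility and quarticity.
\end{rmk}

\section{Proofs}
Constants $C$ may change from line to line and never depend on $n$. We write $I_i=[t_{i-1},t_i)$ and $\tau=k/n$. Lemmas \ref{approx} and \ref{upper} supply the upper bounds, and Lemmas \ref{key}--\ref{pathwise} the lower bounds.

For $y\in\mathbb R^n$, let $\|y\|_j$ be the root mean square of its coordinates in block $j$. Put $Z_i=\sqrt n\,\Delta_i^nW$, $\chi_j=\|Z\|_j^2$, $\sigma_{(j)}=\sigma_{(j-1)\tau}$, $c_{(j)}=\sigma_{(j)}^2$, and
$$\nu_n^0=\frac1N\sum_{j=1}^N\delta_{c_{(j)}\chi_j},\qquad\mu_n^0=\frac1N\sum_{j=1}^N\delta_{c_{(j)}}.$$

\begin{lemma}\label{approx}
Under Assumption \ref{A1}, for every $\delta>0$,
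$$\frac1n\log\PP\big(d(\hat\mu_n,\nu_n^0)+d(\mu,\mu_n^0)>\delta\big)\to-\infty.$$
Moreover, almost surely,
\begin{equation}\label{fewjumps}
\#\{i\le n:|\sqrt n\,\Delta_i^nJ|>\eta\}=o(N)\quad\text{for every }\eta>0.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\delta>0$, $L\ge2$ and $\eta\in(0,1)$. For $i$ in block $j$, let $e_i=\sqrt n\int_{I_i}\phi_t\,\dd W_t$, where $\phi_t$ is $(\sigma_t-\sigma_{(j)})/(1+\sigma_{(j)})$ clipped to $[-\eta,\eta]$. Call block $j$ good if:
\begin{itemize}
\item[(a)] $\|Z\|_j\le L$, and $\|Z+\theta\|_j\ge1/L$ for every constant $\theta$;
\item[(b)] $|c_t-c_{(j)}|\le\eta^2(1+c_{(j)})$ throughout the block;
\item[(c)] $\|e\|_j^2\le\eta$;
\item[(d)] $|\sqrt n\,\Delta_i^nJ|\le\eta$ for all $i$ in the block.
\end{itemize}
For each condition we bound the probability that it fails in more than $\delta N$ blocks.

For (a), the variables $k\|Z\|_j^2$ and $k\min_\theta\|Z+\theta\|_j^2$ are chi-square with $k$ and $k-1$ degrees of freedom. Chernoff's bound and independence of the blocks give $2^N(2e^{-kb_L})^{\delta N}$, where $b_L\to\infty$ as $L\to\infty$.

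Condition (b) holds if the oscillation of $\log(1+c)$ is at most $\log(1+\eta^2)$. So \eqref{slow} gives the bound $\exp\{-\alpha(n/k)\log(n/k)\}$.

For (c), the variable $e_i$ is conditionally sub-Gaussian with parameter $\eta$, so $\EE[\exp(e_i^2/(4\eta^2))\mid\mathcal F_{t_{i-1}}]\le\sqrt2$. This gives the bound $2^{n/2}\exp\{-\delta Nk/(4\eta)\}$.

For (d), split the jumps at size $n^{-1/2}$. By Assumption \ref{A1}(ii), three quantities are $O(n^{p/2-1})$: the conditional probability of a larger jump in the $i$th interval; $\sqrt n$ times the compensator of the jumps with sizes in $(n^{-1/2},1]$; and the conditional variance of $\sqrt n$ times the compensated smaller jumps. Thus $\PP(|\sqrt n\,\Delta_i^nJ|>\eta\mid\mathcal F_{t_{i-1}})\le C_\eta n^{p/2-1}$. The probability of $l=\lceil\delta N\rceil$ or more such indices is at most
$$\binom nl(C_\eta n^{p/2-1})^l\le(Ckn^{p/2-1})^l\le\exp\{-C^{-1}(n/k)\log n\}$$
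for large $n$. With the Borel--Cantelli lemma, this also proves \eqref{fewjumps}.

By \eqref{blocks}, for any $A>0$ we can take $L$ large and then $\eta$ as small as we like, so that for large $n$ there are at most $4\delta N$ bad blocks with probability at least $1-e^{-An}$.

On a good block, $|\sigma_t-\sigma_{(j)}|\le|c_t-c_{(j)}|^{1/2}\le\eta(1+\sigma_{(j)})$. So the clipping is inactive and $d(c_t,c_{(j)})\le\eta$. With $\theta_j=\kappa\sigma_{(j)}/\sqrt n$,
$$\xi_i-\sigma_{(j)}(Z_i+\theta_j)=(1+\sigma_{(j)})e_i+\sqrt n\,\Delta_i^nJ+\sqrt n\int_{I_i}\big[(a_t-\kappa c_t)+\kappa(c_t-c_{(j)})\big]\dd t.$$
Put $w_j=\|Z+\theta_j\|_j$. Then $w_j\ge1/L$ and $|\theta_j|\le w_j+L\le2L^2w_j$. For large $n$,
$$\big|\sqrt{\hat c_j}-\sigma_{(j)}w_j\big|\le3\sqrt\eta\,(1+\sigma_{(j)})+\eta^2\sigma_{(j)}|\theta_j|\le5L^2\sqrt\eta\,(1+\sigma_{(j)}w_j).$$
Hence $d(\hat c_j,c_{(j)}w_j^2)\le5L^2\sqrt\eta$. Also
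$$d(c_{(j)}w_j^2,c_{(j)}\chi_j)\le\frac{\sigma_{(j)}|\theta_j|}{(1+\sigma_{(j)}/L)^2}\le\frac{|\kappa|L^2}{\sqrt n}.$$
Since $d\le1$, the sum of the two distances in the lemma is at most $8\delta+6L^2\sqrt\eta+o(1)$ when there are at most $4\delta N$ bad blocks. As $\delta$ and $A$ are arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{upper}
Under Assumption \ref{A1}, for every closed $S\subset\mathcal P\times\mathcal P_K$,
$$\limsup_{n\to\infty}\frac1n\log\PP\big((\hat\mu_n,\mu)\in S\big)\le-\inf_S\T.$$
In particular, $\hat\mu_n\to\mu$ almost surely.
\end{lemma}
\begin{proof}
Pairing the $j$th atoms gives $\T(\nu_n^0,\mu_n^0)\le N^{-1}\sum_jD(\chi_j)$. The right side depends on $W$ alone. Chernoff's bound gives $\PP(D(\chi_j)>y)\le2e^{-ky}$, and so $\EE e^{\theta kD(\chi_j)}\le2/(1-\theta)$ for $0<\theta<1$. Therefore
$$\PP\big(\T(\nu_n^0,\mu_n^0)\ge s\big)\le\big(2/(1-\theta)\big)^Ne^{-\theta Nks}.$$
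Since $N=o(n)$ and $\theta$ is arbitrary, this is at most $e^{-ns+o(n)}$. By Lemma \ref{approx}, the upper limit in the statement is at most $-\inf\T$, the infimum being taken over the closed $\delta$-neighbourhood of $S$. Let $\delta\to0$ and use compactness and lower semicontinuity. The last claim follows from the Borel--Cantelli lemma, because $\T$ has a positive minimum on $\{d(\nu,m)\ge\delta\}$.
\end{proof}

In the next three lemmas both assumptions hold. Write $\PP_z$ for the law given $\zeta=z$, $\varphi_v$ for the $\mathcal N(0,v)$ density, and $\langle y_i\rangle=n^{-1}\sum_{i\le n}y_i$. Put $\xi_i^c=\xi_i-\sqrt n\,\Delta_i^nJ$. Given $(\zeta,B)$, the vector $\xi^c$ has density
$$f_n(x)=\prod_{i=1}^n\varphi_{\bar\rho^2\bar c_i}(x_i-\bar a_i),\qquad\bar c_i=n\int_{I_i}c_t\,\dd t,\qquad\bar a_i=\sqrt n\int_{I_i}(a_t\,\dd t+\sigma_t\,\rho\cdot\dd B_t).$$
For an event $E$ determined by $(\zeta,B)$, let $p_n(x;E)=\EE_z[1_Ef_n(x)]$. We abbreviate $p_n(x)=p_n(x;\Omega)$ and $p_n(x;U)=p_n(x;\{\mu\in U\})$. Then
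\begin{equation}\label{bayes}
\Pi_n'(U):=\PP(\mu\in U\mid\zeta,\xi^c)=\frac{p_n(\xi^c;U)}{p_n(\xi^c)},\qquad\Pi_n(U)=\EE[\Pi_n'(U)\mid X_{t_0},\dots,X_{t_n}].
\end{equation}

For a step function $\gamma$, put $\gamma_i=\gamma(t_{i-1})$, $\Gamma_i=\sqrt n\,\Delta_i^nB$ and $R_i=\bar a_i-\sqrt{\gamma_i}\,\rho\cdot\Gamma_i$. Define
$$f_n^\gamma(x)=\prod_{i=1}^n\varphi_{\bar\rho^2\gamma_i}(x_i-\sqrt{\gamma_i}\,\rho\cdot\Gamma_i),\qquad\varphi_n^\gamma(x)=\EE f_n^\gamma(x)=\prod_{i=1}^n\varphi_{\gamma_i}(x_i).$$
For $M^{-1}\le\gamma\le M$ and $0<\eta\le1$, consider the event
$$\Omega_n(\gamma,M,\eta)=\big\{M^{-1}\le c\le M,\ \langle|\Gamma_i|^4\rangle\le M,\ \langle(\bar c_i-\gamma_i)^2\rangle\le\eta^2,\ \langle R_i^2\rangle\le\eta^2\big\}.$$
On this event, with $w_i=x_i-\sqrt{\gamma_i}\,\rho\cdot\Gamma_i$, the $i$th term of $\log(f_n/f_n^\gamma)$ is bounded in absolute value by $C_M[(1+w_i^2)|\bar c_i-\gamma_i|+|w_iR_i|+R_i^2]$. By the Cauchy--Schwarz inequality,
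\begin{equation}\label{compare}
\big|\log f_n(x)-\log f_n^\gamma(x)\big|\le C_M\eta n\quad\text{on }\Omega_n(\gamma,M,\eta),\text{ whenever }\langle x_i^4\rangle\le M.
\end{equation}

Fix $\beta'\in(\beta,1/2)$. For $x\in\mathbb R^n$, let $S^x$ be the piecewise linear path with $S^x(t_i)=n^{-1/2}(x_1+\dots+x_i)$. Let $\mathcal X_n(A)$ be the set of $x$ for which both $\langle x_i^4\rangle$ and the $\beta'$-H\"older norm of $S^x$ are at most $A$.

\begin{lemma}\label{key}
For almost every $z$, every admissible $\gamma$, every open $U\ni\mu_\gamma$ and every $A$,
$$\liminf_{n\to\infty}\ \inf_{x\in\mathcal X_n(A)}\frac1n\log\frac{p_n(x;U)}{\varphi_n^\gamma(x)}\ge0.$$
\end{lemma}
\begin{proof}
All estimates below are uniform in $x\in\mathcal X_n(A)$. Put $y_i=x_i/\sqrt{\gamma_i}$, and let $Q$ have density $f_n^\gamma(x)/\varphi_n^\gamma(x)$ with respect to $\PP_z$. The two measures are equivalent. Under $Q$, the law of $B$ is its conditional law given $Z_i=y_i$ for all $i$. By Gaussian conditioning, this is the law under $\PP$ of
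\begin{equation}\label{represent}
B+\rho(S^y-S^Z)=(B-\rho W)+\rho(W-S^Z)+\rho S^y.
\end{equation}

\emph{Step 1: for a nonempty open $O\subset\mathbb B$, $Q(B\in O)$ is bounded away from zero for large $n$.}
Since $\gamma$ has finitely many pieces, the paths $\rho S^y$ are bounded in the $\beta'$-H\"older norm. They therefore lie in a fixed compact subset of $\mathbb B$. The path $S^Z$ is the linear interpolation of $W$, so $\rho(W-S^Z)\to0$ in $\mathbb B$ almost surely.

The Brownian motion $B-\rho W$ has covariance matrix $\mathrm{Id}-\rho\rho^\top$, which is nondegenerate because $|\rho|<1$. It thus has full support in $\mathbb B$. Choose an open ball $O'$ whose concentric double lies in $O$. The function $f\mapsto\PP(B-\rho W+f\in O')$ is positive and lower semicontinuous, and so is bounded away from zero on compact sets. The claim follows from \eqref{represent}.

\emph{Step 2: the drift of $B$ under $Q$.}
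By Girsanov's theorem, $\tilde B=B-\int_0^\cdot\Theta_t\,\dd t$ is a $Q$-Brownian motion, where
$$\Theta_t=\sqrt n\,\rho\,\frac{y_i-\sqrt n\,\rho\cdot(B_t-B_{t_{i-1}})}{\bar\rho^2+n|\rho|^2(t_i-t)},\qquad t\in I_i.$$
Thus $|\Theta_t|\le\sqrt n\,\bar\rho^{-2}\Gamma_i^*$, where $\Gamma_i^*=|y_i|+\sqrt n\sup_{t\in I_i}|B_t-B_{t_{i-1}}|$. In the representation \eqref{represent}, $\Gamma_i^*$ is at most $2|y_i|$ plus the $i$th term of an i.i.d.\ sequence. The law of that term has all moments and depends on neither $n$ nor $x$. By the weak law of large numbers,
$$Q\big(\langle(\Gamma_i^*)^4\rangle\le M\big)\to1$$
for some $M$ depending on $A$ and $\gamma$. Enlarge $M$ so that $M\ge A$, $M^{-1}\le\gamma\le M$, and Assumption \ref{A2}(ii) holds with this $M$.

\emph{Step 3: comparison of densities.}
Take $O$ as in \eqref{steer}, with $\delta$ so small that $\mu\in U$ on $\{B\in O\}$. For $t\in I_i$ put $\phi_t=\sigma_t-\sqrt{\gamma_i}$. On $\{B\in O\}$ and for large $n$,
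$$\phi_t^2\le M,\qquad\int_0^1\phi_t^2\,\dd t\le2\delta,\qquad\langle(\bar c_i-\gamma_i)^2\rangle\le2M\delta.$$
Replace $\phi_t$ by $\phi_t1\{\phi_t^2\le M,\int_0^t\phi_s^2\dd s\le2\delta\}$. This changes nothing on $\{B\in O\}$, and the first two bounds now hold everywhere. On $\{B\in O\}$ the drift $a$ is bounded, so
$$R_i=O(n^{-1/2})+R_i'+R_i'',\qquad R_i'=\sqrt n\int_{I_i}\phi_t\,\rho\cdot\dd\tilde B_t,\qquad R_i''=\sqrt n\int_{I_i}\phi_t\,\rho\cdot\Theta_t\,\dd t.$$
The difference $\langle R_i'^2\rangle-|\rho|^2\int_0^1\phi_t^2\dd t$ is a sum of $Q$-martingale differences, with variance at most $CM^2/n$. Hence $Q(\langle R_i'^2\rangle\le3\delta)\to1$. When $\langle(\Gamma_i^*)^4\rangle\le M$, the Cauchy--Schwarz inequality gives
$$\langle R_i''^2\rangle\le\bar\rho^{-4}\Big\langle(\Gamma_i^*)^2\,n\int_{I_i}\phi_t^2\,\dd t\Big\rangle\le\bar\rho^{-4}M\sqrt{2\delta}.$$
Given $\eta$, we can therefore choose $\delta$ so small that $Q(\{B\in O\}\setminus\Omega_n)\to0$, where $\Omega_n=\Omega_n(\gamma,M,\eta)$. By \eqref{compare},
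$$p_n(x;U)\ge e^{-C_M\eta n}\,\varphi_n^\gamma(x)\,Q(\{B\in O\}\cap\Omega_n).$$
The last factor is bounded away from zero by Step 1. Since $M$ does not depend on $\eta$, letting $\eta\to0$ proves the lemma.
\end{proof}

\begin{lemma}\label{lower}
Let the sets in \eqref{risk} be open. Suppose there are a step function $v$ and admissible $\gamma^1,\dots,\gamma^q$ with $\mu_v\in V$, $\mu_{\gamma^l}\in U_l$ and $\int_0^1D(v,\gamma^l)\dd t<s$ for all $l$. Then $\liminf n^{-1}\log\mathcal R_n\ge-s$.
\end{lemma}
\begin{proof}
Let $\hat\mu_n^x$ be the value of $\hat\mu_n$ when $\xi^c=x$ and $\zeta=z$. By \eqref{bayes} and concavity of the minimum, $\mathcal R_n\ge\EE\mathcal R_n'(\zeta)$, where
$$\mathcal R_n'(z)=\int1_{\{\hat\mu_n^x\in V\}}\min_lp_n(x;U_l)\,\dd x.$$
Fix $z$ for which \eqref{fewjumps} and Lemma \ref{key} hold, and draw $x$ from $\varphi_n^v$. By Kolmogorov's continuity criterion and Markov's inequality, for some $A$ we have $x\in\mathcal X_n(A)$ with probability at least $3/4$, for all $n$. By the law of large numbers, $k\to\infty$ and \eqref{fewjumps}, we have in probability
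$$\hat\mu_n^x\to\mu_v,\qquad\frac1n\log\frac{\varphi_n^v(x)}{\varphi_n^{\gamma^l}(x)}\to\int_0^1D(v,\gamma^l)\,\dd t.$$
By Lemma \ref{key}, for large $n$ the integrand is at least $e^{-ns}\varphi_n^v(x)$ on a set of $\varphi_n^v$-measure at least $1/2$. So $\liminf e^{ns}\mathcal R_n'(z)\ge1/2$ for almost every $z$. Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}\label{pathwise}
Almost surely, for every admissible $\gamma$ and every open $U\ni\mu_\gamma$,
$$\liminf_{n\to\infty}\frac1n\log\Pi_n(U)\ge-\int_0^1D(c_t,\gamma(t))\,\dd t.$$
\end{lemma}
\begin{proof}
Let $Y$ be a continuous It\^o process whose coefficients are bounded by $C(1+c_t)$. Almost surely, $Y$ is $\beta'$-H\"older and
\begin{equation}\label{qv}
\sum_{i\le nt}(\Delta_i^nY)^2\to[Y]_t\ \text{ for all }t,\qquad\sup_n\ n\sum_{i\le n}(\Delta_i^nY)^4<\infty.
\end{equation}
Indeed, after stopping we may assume that the coefficients are bounded. Burkholder's inequality then gives fourth moments of order $n^{-2}$ for the error in the first limit, and for $n\sum_i\{(\Delta_i^nY)^4-\EE[(\Delta_i^nY)^4\mid\mathcal F_{t_{i-1}}]\}$. The Borel--Cantelli lemma and monotonicity in $t$ give \eqref{qv}.

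Apply this to $X-J$. Almost surely, $\xi^c\in\mathcal X_n(A)$ for all $n$ and some random $A$, and for every step function $\gamma$,
\begin{equation}\label{gausslik}
\frac1n\log\varphi_n^\gamma(\xi^c)\to-\mathcal H-\int_0^1D(c_t,\gamma(t))\,\dd t,\qquad\mathcal H=\frac12\int_0^1\log(2\pi ec_t)\,\dd t.
\end{equation}
Lemma \ref{key} and \eqref{gausslik} bound the numerator in \eqref{bayes}. For the denominator we claim that, almost surely,
\begin{equation}\label{denominator}
\limsup_{n\to\infty}n^{-1}\log p_n(\xi^c)\le-\mathcal H.
\end{equation}

Consider the countably many triples $(\gamma,M,\eta)$ described by rational numbers. The ratio $p_n(\xi^c;\Omega_n)/p_n(\xi^c)$ is the conditional probability of $\Omega_n=\Omega_n(\gamma,M,\eta)$ given $(\zeta,\xi^c)$. So the probability that $\Omega_n$ occurs and this ratio is below $n^{-2}$ is at most $n^{-2}$. By the Borel--Cantelli lemma and \eqref{compare}, almost surely, for each triple with $M\ge A$,
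$$p_n(\xi^c)\le n^2e^{C_M\eta n}\varphi_n^\gamma(\xi^c)\quad\text{for all large $n$ such that $\Omega_n$ occurs.}$$
By \eqref{qv}, $\langle|\Gamma_i|^4\rangle$ is bounded and $\langle R_i^2\rangle\to|\rho|^2\int_0^1(\sigma-\sqrt\gamma)^2\dd t$. Here the finitely many intervals containing a jump of $\gamma$ contribute $o(1)$. Also $\limsup\langle(\bar c_i-\gamma_i)^2\rangle\le\int_0^1(c-\gamma)^2\dd t$. Hence, for almost every outcome, there is $M\ge A$ such that for each $\eta$ some rational $\gamma$ makes $\Omega_n$ occur for all large $n$. By \eqref{gausslik} and $D\ge0$, the upper limit in \eqref{denominator} is at most $C_M\eta-\mathcal H$. Letting $\eta\to0$ proves the claim.

The lemma therefore holds for $\Pi_n'$. By \eqref{bayes} and Markov's inequality, $\PP(\Pi_n'(U)>n^2\Pi_n(U))\le n^{-2}$. The Borel--Cantelli lemma, applied to a countable base of sets $U$, transfers the bound to $\Pi_n$.
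\end{proof}

\textbf{Proof of Proposition \ref{examples}:}
Only Assumptions \ref{A1}(iii) and \ref{A2}(ii) need proof.

In case 1), $\log(1+c)$ is an It\^o process with bounded coefficients, and so is slowly moving. Moreover, $\dd\sigma_t=b(\sigma_t)\dd t+\frac\vartheta2\dd B_t$, with $b$ locally Lipschitz on $(0,\infty)$. Approximate $\sqrt\gamma$ in $L^1$ by smooth paths $s$ with $s(0)=\sigma_0$, all staying in one compact subset of $(0,\infty)$. Put $f=\frac2\vartheta(s-\sigma_0-\int_0^\cdot b(s)\dd t)$. By Gronwall's inequality, $\sigma$ is uniformly close to $s$ when $B$ lies in a small ball around $f$. This gives \eqref{steer}.

In case 2), take $\beta\in(0,1/2)$ with $\beta>1/2-H$, and define
$$\mathcal If(t)=G(t)f(t)+\int_0^tG'(t-s)(f(s)-f(t))\,\dd s.$$
Integration by parts shows that $\mathcal If(t)=\int_0^tG(t-s)\dd f(s)$, both for smooth $f$ and, almost surely, for $f=B$. Since $|G'(t)|\le Ct^{H-3/2}$, the operator $\mathcal I$ is bounded from $\mathbb B$ to $C[0,1]$. If $f'(t)=t^je^{-\lambda t}$, then $\mathcal If$ is a nonzero multiple of $t^{H+1/2+j}e^{-\lambda t}$. By Weierstrass's theorem, the range of $\mathcal I$ is dense among the continuous functions vanishing at zero. So $\Psi^{-1}(\gamma)-y_0-Y$ is an $L^1$ limit of uniformly bounded functions $\mathcal If$. Small balls around these $f$ give \eqref{steer}.

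It remains to show that $\mathcal IB$ is slowly moving. Consider the seminorm
$$|\phi|_\tau=\Big(\tau\sum_{j\le1/\tau}(\osc_{[(j-1)\tau,j\tau]}\phi)^2\Big)^{1/2}.$$
By dominated convergence, $\EE|\mathcal IB|_\tau\to0$ as $\tau\to0$. Extend $G$ by zero to negative arguments. Then $\int_{-y}^{1-y}|G(t+y)-G(t)|\dd t\le Cy^{s}$ for some $s\in(1/2,1)$.

Let $\phi=\mathcal If$ with $\|f'\|_{L^2}\le1$, and fix $s'\in(1/2,s)$. Young's inequality gives $\int_0^{1-y}|\phi(t+y)-\phi(t)|^2\dd t\le Cy^{2s}$. Hence $[\phi]_{[0,1]}^2\le C$, where
$$[\phi]_I^2=\int_I\int_I\frac{|\phi(t)-\phi(t')|^2}{|t-t'|^{1+2s'}}\,\dd t\,\dd t'.$$
The Sobolev embedding and scaling give $(\osc_I\phi)^2\le C|I|^{2s'-1}[\phi]_I^2$. Summing over the blocks gives $|\phi|_\tau^2\le C\tau^{2s'}$. The Gaussian concentration inequality now yields, for small $\tau$,
$$\PP(|\mathcal IB|_\tau^2\ge\delta^3)\le\exp(-C^{-1}\delta^3\tau^{-2s'}).$$
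Since $2s'>1$, this implies \eqref{slow}.\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{main}:}
Write $\eps=\eps(r)$, $\ell_r=\log(x_+/x_-)$ and $s_r=e^{-1-2r}$. We have $xe^{-x}\ge s_r$ exactly on $[x_-,x_+]$. So for $0<c\le c'$,
$$\int_c^{c'}(xe^{-x}-s_r)\frac{\dd x}x\le\int_{x_-}^{x_+}(xe^{-x}-s_r)\frac{\dd x}x,$$
which is the inequality
\begin{equation}\label{tangent}
e^{-c}-e^{-c'}\le2\eps+s_r\big(\log(c'/c)-\ell_r\big).
\end{equation}
Convexity of $t\mapsto D(e^t)$ gives $D(y)-r\ge\frac12(x_\pm-1)\log(y/x_\pm)$. Thus $\lambda_\pm(D(y)-r)\ge\pm s_r\log(y/x_\pm)$. Use the upper sign with $y=v/c$ and the lower sign with $y=v/c'$, and add. With \eqref{tangent} this gives
\begin{equation}\label{three}
e^{-c}-e^{-c'}\le2\eps+\lambda_+(D(v,c)-r)+\lambda_-(D(v,c')-r).
\end{equation}
The case $v=c=c'$ shows that $2\eps\ge(\lambda_++\lambda_-)r$. The right side is therefore always nonnegative, and \eqref{three} also holds for $c>c'$.

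The supremum defining $h_r$ can be restricted to the compact set $\{\lambda_+D(y)\le1\}$, so $h_r$ is continuous on $[0,\infty]$. Its definition and \eqref{three} give
\begin{equation}\label{sandwich}
-\eps-\lambda_+(D(v,c)-r)\le h_r(v)-e^{-c}\le\eps+\lambda_-(D(v,c)-r).
\end{equation}
This extends by continuity to $(0,0)$ and $(\infty,\infty)$, and is trivial on the rest of the boundary. Replace $(v,c)$ by $(uv,uc)$, which leaves $D$ unchanged, and integrate against an optimal coupling. We find that $\T\ge r$ on the closed set
$$\Big\{(\nu,m):\ \max_{u\in\mathcal U}\big|\nu(h_r(u\,\cdot))-m(e^{-u\,\cdot})\big|\ge\eps\Big\}.$$
Lemma \ref{upper} proves 1).

For 2), let $r'>r$, with roots $x'_\pm$, and let $g(c)=e^{-uc}$. Take the constant functions
$$v=x'_-x'_+/u,\qquad\gamma^1=x'_-/u,\qquad\gamma^2=x'_+/u.$$
Then $D(v,\gamma^1)=D(v,\gamma^2)=r'$ and $g(\gamma^1)-g(\gamma^2)=2\eps(r')>2\eps$. Choose open $U_l\ni\mu_{\gamma^l}$ such that $m_1(g)-m_2(g)>2\eps$ on $U_1\times U_2$. Any value of $T_n$ has error greater than $\eps$ on all of $U_1$ or on all of $U_2$. Hence
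\begin{equation}\label{twopoint}
\PP(|T_n-\mu(g)|>\eps)\ge\EE\min\{\Pi_n(U_1),\Pi_n(U_2)\}.
\end{equation}
Apply Lemma \ref{lower} with $V=\mathcal P$, and let $s\downarrow r'$ and then $r'\downarrow r$.\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{bahadur}:}
For $\ell\ge0$ let $\omega(\ell)=\max_{c>0}(e^{-c}-e^{-ce^\ell})$. Direct maximization gives $\omega(-\log x_-)=\tilde\eps(r)$. By \eqref{tangent}, $\omega(\ell_r)=2\eps(r)$, and $\omega$ lies below the line of slope $s_r$ through this point. As $r$ increases, $\ell_r$ runs through $(0,\infty)$ and $s_r$ strictly decreases. So $\omega$ is strictly increasing and strictly concave.

Since $D(e^\ell)\ge D(e^{-\ell})$ for $\ell\ge0$, we have $-\log x_-\ge\ell_r/2$. Therefore $\tilde\eps(r)\ge\omega(\ell_r/2)>\omega(\ell_r)/2=\eps(r)$.

Let $\pi$ be a coupling of $\nu$ and $m$ with cost less than $r$. Put $\bar\ell=\int|\log(v/c)|\dd\pi$, where the integrand is zero at $(0,0)$ and $(\infty,\infty)$. By Jensen's inequality, $D(e^{-\bar\ell})<r$, and so $\bar\ell<-\log x_-$. With $g(c)=e^{-uc}$, Jensen's inequality also gives $|\nu(g)-m(g)|\le\omega(\bar\ell)<\tilde\eps(r)$ for every $u$. Lemma \ref{upper} proves 1).

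For 2), let $r'>r$. There are constants $v,\gamma,\delta>0$ with $D(v,\gamma)<r'$ and $|g(v)-g(\gamma)|>\tilde\eps(r)+3\delta$. Put $U=\{m:|m(g)-g(\gamma)|<\delta\}$. By Assumption \ref{A2}(ii), applied to $v$, the event
$$\Big\{|\mu(g)-g(v)|<\delta,\quad\int_0^1D(c_t,\gamma)\,\dd t<r'\Big\}$$
has positive probability. By consistency and Lemma \ref{pathwise}, the probability that $|T_n-g(v)|<2\delta$ and $\Pi_n(U)\ge e^{-nr'}$ is bounded away from zero for large $n$. Therefore
$$\PP(|T_n-F(u)|>\tilde\eps(r))\ge\EE\big[1_{\{|T_n-g(v)|<2\delta\}}\Pi_n(U)\big]\ge C^{-1}e^{-nr'}.$$
Let $r'\downarrow r$.\hfill$\Box$

\medskip
\textbf{Proof of Proposition \ref{erltv}:}
Take $b\in(2\eps,1)$, $0<\delta<b/2-\eps$ and $s>\psi(b)$. For a constant $\gamma$, consider the symmetric density
$$f(x)=\varphi_\gamma(x)\,\frac{1+b\cos(\sqrt{2u}\,x)}{1+be^{-u\gamma}}.$$
As $\gamma\to\infty$, the law of $\sqrt{2u}\,x$ modulo $2\pi$ under $\varphi_\gamma$ becomes uniform. For large $\gamma$ we thus have
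$$e^{-u\gamma}<\delta,\qquad\int\cos(\sqrt{2u}\,x)f(x)\,\dd x>\eps+\delta,\qquad\int f\log(f/\varphi_\gamma)<s.$$
Let $U=\{m:m(e^{-u\,\cdot})<\delta\}$, and let $V_n^x$ be the value of $V_n(u)$ when $\xi^c=x$ and $\zeta=z$. Then
$$\PP_z(|V_n(u)-F(u)|>\eps)\ge\int1_{\{V_n^x>\eps+\delta\}}\,p_n(x;U)\,\dd x.$$
Draw $x$ from $f^{\otimes n}$. Its coordinates are centred and have all moments, so $x\in\mathcal X_n(A)$ with probability at least $3/4$ for some $A$. By the law of large numbers, \eqref{fewjumps} and Lemma \ref{key}, the integral is at least $e^{-ns}/2$ for large $n$. Apply Fatou's lemma, then let $s\downarrow\psi(b)$ and $b\downarrow2\eps$. This proves the first claim.

The power series of $\psi$ has nonnegative coefficients and starts with $b^2/4$. Also $\psi(1)=1-\log2$. Hence $\psi(2\eps)\le4(1-\log2)\eps^2$. Since $16(1-\log2)/e^2<2/3$, the second claim follows if $e^2\eps(r)^2\le4r$.

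Put $t=\ell_r/2$. Then $x_\pm=te^{\pm t}/\sinh t$ and $\eps(r)=e^{-t\coth t}\sinh t$. By concavity of $\tanh$,
$$2r=t\coth t-1+\log\frac{\sinh t}t\ge\log\cosh t\ge\tfrac12t\tanh t.$$
The function $\log(t\tanh t)-2\log(e\eps(r))$ tends to zero as $t\to0$. Its derivative in $t$ is
$$\frac1t+\frac1{\sinh t\cosh t}-\frac{2t}{\sinh^2t}\ge\frac2{\sqrt{t\sinh t\cosh t}}-\frac{2t}{\sinh^2t}\ge0,$$
by Lazarevi\'c's inequality $(\sinh t/t)^3\ge\cosh t$; see \citet{Mi}. So $e^2\eps(r)^2\le t\tanh t\le4r$.

Finally, $x_\pm=1\pm2\sqrt r+O(r)$ as $r\to0$. Both $\eps(r)$ and $\tilde\eps(r)$ are thus asymptotic to $2\sqrt r/e$, which gives the two limits.\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{joint}:}
Let the sets be closed and let $s<I$. By lower semicontinuity and compactness, each $\nu\in V$ has a closed neighbourhood $V_\nu$ and an index $l(\nu)$ such that $\T>s$ on $V_\nu\times U_{l(\nu)}$. Cover $V$ by finitely many of these neighbourhoods. Then $\mathcal R_n\le\sum_\nu\PP(\hat\mu_n\in V_\nu,\ \mu\in U_{l(\nu)})$, and Lemma \ref{upper} gives the upper bound.

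Let the sets be open and let $s>I$. Choose $\nu\in V$ and $m_l\in U_l$ with $\T(\nu,m_l)<s$. Glue optimal couplings along $\nu$ to obtain a law on $[0,\infty]\times K^q$. By the strong law of large numbers, some finite sample from this law has empirical marginals in $V,U_1,\dots,U_q$ and all $q$ empirical costs below $s$.

Since the costs are finite, each sample point either has all its coordinates in $(0,\infty)$, or equals $(0,\dots,0)$ or $(\infty,\dots,\infty)$. Move points of the first kind slightly into $(0,\infty)\times(K^\circ)^q$. Replace the others by nearby points $(y,\dots,y)$ with $y\in K^\circ$, which have zero cost. Placing the sample points on consecutive intervals of equal length gives step functions as in Lemma \ref{lower}. This proves the lower bound.

For $q=1$ we have $\mathcal R_n=\PP(\hat\mu_n\in V,\ \mu\in U_1)$. Together with Lemma \ref{upper}, this gives the LDP.\hfill$\Box$

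\medskip
\textbf{Proof of Theorem \ref{posterior}:}
Let $V$ and $U$ run through countable bases of $\mathcal P$ and $\mathcal P_K$. By Lemma \ref{upper}, Markov's inequality and the Borel--Cantelli lemma, almost surely
$$\limsup_{n\to\infty}\frac1n\log\big(1_{\{\hat\mu_n\in\bar V\}}\Pi_n(\bar U)\big)\le-\inf_{\bar V\times\bar U}\T$$
for all such pairs. Since $\hat\mu_n\to\mu$, the indicator is eventually one when $\mu\in V$. Shrink $V$ to $\mu$ and $U$ to a point $m$. Lower semicontinuity gives the local upper bound with rate $\T(\mu,m)$, and compactness extends it to closed sets.

For the lower bound, let $U$ be open and $\T(\mu,U)<s$. By Lemma \ref{pathwise}, it suffices to find an admissible $\gamma$ with $\mu_\gamma\in U$ and $\int_0^1D(c,\gamma)\dd t<s$.

Take a coupling of $\mu$ with an element of $U$ whose cost is below $s$. The path $c$ stays in a compact subset of $(0,\infty)$, so the coupling is carried by $(0,\infty)^2$. For large $L$, clipping its second coordinate to $[1/L,L]$ does not increase the cost. After this clipping and a fine rounding, the second marginal is a measure $m\in U$ carried by points $y_1,\dots,y_q\in K^\circ$, and the cost is still below $s$.

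Let $w_l(t)$ be the conditional probability of $y_l$ given that the first coordinate is $c_t$. Partition $[0,1]$ into short intervals. In each interval $E$, set $\gamma=y_l$ on a subinterval of length $\int_Ew_l\,\dd t$. Then $\mu_\gamma=m$. Each function $D(c_t,y_l)$ is Riemann integrable in $t$. So, as the mesh tends to zero,
$$\int_0^1D(c,\gamma)\,\dd t\to\sum_l\int_0^1w_l(t)D(c_t,y_l)\,\dd t<s.$$
A fine enough partition gives the required $\gamma$.\hfill$\Box$

\medskip
\textbf{Proof of Corollary \ref{conf}:}
If $\mu\notin C_n^\delta$, then $(\hat\mu_n,\mu)$ is at distance at least $\delta$ from the compact set $\{\T\le r\}$. Lemma \ref{upper} gives the coverage bound. Since $\hat\mu_n\to\mu$, eventually $\mathcal B_r(\mu)\subset C_n^\delta$. Conversely, compactness of $\{\T\le r\}$ shows that any neighbourhood of $\mathcal B_r(\mu)$ contains $C_n^\delta$ for small $\delta$ and large $n$. This proves 1).

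In 2), we have $\EE\,\Pi_n(\mathcal P_K\setminus C_n)=\PP(\mu\notin C_n)$. By Markov's inequality and the Borel--Cantelli lemma, $\limsup n^{-1}\log\Pi_n(\mathcal P_K\setminus C_n)\le-r$ almost surely. Let an open set $U$ contain some $m\in\mathcal B_r(\mu)$. It also contains $(1-\theta)m+\theta\mu$ for small $\theta>0$, so $\T(\mu,U)<r$ by convexity. By Theorem \ref{posterior}, eventually $\Pi_n(U)>\Pi_n(\mathcal P_K\setminus C_n)$, and hence $U$ meets $C_n$. Now cover $\mathcal B_r(\mu)$ by finitely many small balls.\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{general}:}
For $r_1,r_2\ge0$, let $w(r_1,r_2)$ be the supremum of $\mu_{\gamma^1}(g)-\mu_{\gamma^2}(g)$ over step functions $v$ and admissible $\gamma^1,\gamma^2$ with $\int_0^1D(v,\gamma^l)\dd t\le r_l$. The function $w$ is bounded and nondecreasing. It is concave, as one sees by concatenating time-rescaled step functions. It therefore has a supergradient $(\lambda_+,\lambda_-)\ge0$ at $(r,r)$. Using constant functions, we get
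\begin{equation}\label{threeg}
g(c)-g(c')\le w(r,r)+\lambda_+(D(v,c)-r)+\lambda_-(D(v,c')-r).
\end{equation}
Conversely, integration in time shows that the supremum in \eqref{dual} is at least $w(r,r)$ for any $\lambda_\pm\ge0$. So the minimum exists, $2\eps_g(r)=w(r,r)$, and every minimizer satisfies \eqref{threeg}.

Clearly $w(r,r)\to\osc_Kg$ as $r\to\infty$. Since $g$ is uniformly continuous in $\log c$, for each $\delta>0$ we have $|g(c)-g(c')|\le\delta+C_\delta(D(v,c)+D(v,c'))$. Hence $w(r,r)\to0$ as $r\to0$. By concavity, $\eps_g$ takes every value in $(0,\frac12\osc_Kg)$, and it is strictly increasing while below $\frac12\osc_Kg$.

To prove 1), note that $\lambda_\pm>0$. Otherwise, taking $v=c'$ or $v=c$ in \eqref{threeg} would give $\osc_Kg\le2\eps_g(r)$. So only those $c$ with $|\log(v/c)|$ below a fixed constant can affect $h(v)$, and $h$ is continuous on $(0,\infty)$. Let $e\in\{0,\infty\}$. If $e\notin K$, then $h$ is constant near $e$. If $e\in K$, the supremum in the definition of $h$ tends to $g(e)+\lambda_+r$ as $v\to e$. Thus $h$ extends continuously. By its definition and \eqref{threeg}, inequality \eqref{sandwich} holds on $[0,\infty]\times K$ with $h(v)-g(c)$ in the middle and $\eps=\eps_g(r)$. Hence $\T\ge r$ on the closed set $\{|\nu(h)-m(g)|\ge\eps_g(r)\}$, and Lemma \ref{upper} applies.

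For 2), let $r'>r$. Then $w(r',r')>2\eps_g(r)$. So there are step functions $v,\gamma^1,\gamma^2$ with both costs at most $r'$ and $\mu_{\gamma^1}(g)-\mu_{\gamma^2}(g)>2\eps_g(r)$. Use \eqref{twopoint} and Lemma \ref{lower}, and let $r'\downarrow r$.

For 3), suppose that $|\log(c/c')|\le\ell_r$. Then some $v$ has both $v/c$ and $v/c'$ in $[x_-,x_+]$, which shows that $w(r,r)\ge\omega_g(\ell_r)$. For the reverse inequality we may assume that $g$ decreases, since $\eps_{-g}=\eps_g$. A supporting line of $\omega_g$ at $\ell_r$, with slope $s\ge0$, gives
$$g(c)-g(c')\le\omega_g(\ell_r)+s(\log(c'/c)-\ell_r),\qquad c\le c'.$$
Repeat the derivation of \eqref{three} from \eqref{tangent}, with $\lambda_\pm=2s/|x_\pm-1|$. It shows that the supremum in \eqref{dual} is at most $\omega_g(\ell_r)$ for these multipliers.\hfill$\Box$

\end{document}
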